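# The price of realizability in moment-based models of collective behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents can be modeled by a linear or quadratic differential equation for the first $M$ moments of its distribution. We ask how accurate such a model can be if its state must remain the moment vector of a probability measure. We consider monomial moments on an interval, the worst case over initial distributions, and errors measured against twice differentiable test functions. For noninteracting agents in any non-affine $\mathbf C^2$ field that preserves the interval, the best linear model has error of exact order $1/M$. The lower bound is already visible in the first two moments. For smooth dynamics that vanish at the endpoints, with or without interactions, quadratic models attain $O(M^{-2}\log M)$, which is optimal up to the logarithm. This gain cannot be seen in the instantaneous approximation error: unless the velocity is affine in the agent's own state, every such model of fixed polynomial degree has a residual of order at least $1/M$ in its first four equations.

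## I. Introduction

Large groups of interacting agents appear in biology, in crowd management and in the study of opinions. When the agents are interchangeable, the group is described by its distribution, and a reduced model can be built from finitely many moments of that distribution. Zhang, Ringh, Hu and Karlsson [1] approximate the moment dynamics by a linear system when the agents only follow a spatial field, and by a quadratic system when they interact. A distribution is then reconstructed from the predicted moments.

Exact reconstruction requires the prediction to lie in the set $\mathcal C_+$ of moment vectors of probability measures. The error bound for interacting agents in [1] also assumes that the prediction stays in a prescribed convex set, for which $\mathcal C_+$ is suggested. Accordingly, [1, Remark 5] lists invariance of $\mathcal C_+$, and the weaker property of eventual positivity, as possible design constraints. This raises a question: *how much accuracy does invariance cost?*

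In this work we answer it for monomial kernels on an interval. Under the assumptions of Section II, and for dynamics that are not affine in the agent's own state, the answer has four parts.

- For noninteracting agents, the best invariant linear models are exactly first-order accurate in $1/M$ (Theorem 2).
- Every invariant model of degree $D$ has a residual of at least $c/(D^2M)$ in one of its first four equations (Theorem 3).
- For smooth dynamics vanishing at the endpoints, there are invariant quadratic models with trajectory error $O(M^{-2}\log M)$. No invariant model does better than order $M^{-2}$ in the same metric (Theorem 5).
- For such dynamics without interactions, linear models attain the same rate if realizability is required only after a fixed delay (Theorem 9).

Thus quadratic terms improve the order of an invariant model even when the agents do not interact, so that their distribution obeys a linear equation.

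The closest classical results are Godunov's order barrier for linear monotone difference schemes [2] and Korovkin's $M^{-2}$ barrier for positive polynomial operators on $\mathbf C[-1,1]$ [3]. Neither applies here. The set $\mathcal C_+$ is not a simplex, our operators act only on polynomials of degree at most $M$, and affine fields are modeled with no moment error at all. Positive semigroups on polynomials are studied in [4]–[6]. The polynomial processes of [4], [5] preserve every lower degree as well, which forces an affine drift. It is observed in [4] that preserving only the top degree permits a nonlinear drift, and Theorem 2 measures the error that must accompany it. Qualitative obstructions involving fourth moments occur in Pawula's theorem [7] and in Markov cubature [8].

Realizability is usually obtained from non-polynomial closures based on entropy [9] or quadrature [10], or from nonlinear filtering [11], [12]. Our construction borrows the idea of filtering only when positivity is threatened (cf. [12]). It also uses the idea of producing complicated rate laws from quadratic reactions with fast auxiliary species [13]. What has to be shown here is that the total filtering is logarithmic, and that the auxiliary variables fit inside $\mathcal C_+$ and need no initialization. To our knowledge, the rates above have not been determined before.

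The paper is organized as follows. Section II gives the background. Section III presents the barriers, and Section IV constructs the second-order models. Examples are given in Section V and conclusions in Section VI. The longer proofs are in the Appendix.

## II. Background

Let $K=[-1,1]$, let $\mathcal P_n$ be the polynomials of degree at most $n$, and let $T_n$ be the Chebyshev polynomials. We write $\|\cdot\|_\infty$ for the supremum norm and $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$. The probability simplex in $\mathbb R^n$ is $\Delta_n$. A horizon $T>0$ is fixed. Positive constants $c,C$ depend only on the dynamics and on $T$, unless stated otherwise, and so does the meaning of "large $M$".

### A. Agents, moments and invariant models

Consider agents governed by
$$\dot x_i=\frac1N\sum_{j=1}^N v(x_i,x_j),\qquad v(x,y)=f(x)+g(x,y).$$
The system is called *basic* if $g=0$. The following assumption is in force throughout.

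**Assumption 1.** $v\in\mathbf C^2(K^2)$, and $v(1,y)\le0\le v(-1,y)$ for all $y\in K$.

The distribution $\mu_t$ of the agents is transported by the field $v[\mu_t](x)=\int v(x,y)\,d\mu_t(y)$. This evolution is well defined for every initial probability measure $\mu_0$ on $K$ [14].

Let $m(\mu)=(\langle\mu,x^k\rangle)_{k=0}^M$, and let $\mathcal C_+$ be the set of these vectors as $\mu$ ranges over the probability measures on $K$. We also regard a moment vector as a linear functional on $\mathcal P_M$.

A *model of degree $D$* is an equation
$$\dot{\overline m}=F(\overline m),\qquad \overline m(0)=m(\mu_0),$$
where $F$ is a polynomial map of degree at most $D$ that does not depend on $\mu_0$. No bound is placed on its coefficients. The model is *invariant* if solutions starting in $\mathcal C_+$ stay there. Since $m_0=1$ on $\mathcal C_+$, we may take $F$ homogeneous. We verify invariance by Nagumo's criterion: a Lipschitz field preserves a compact convex set if, at each point of the set, it is a nonnegative combination of directions toward points of the set.

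To compare distributions, put
$$[\varphi]=\max(\|\varphi'\|_\infty,\|\varphi''\|_\infty),\qquad d(\mu,\nu)=\sup_{[\varphi]\le1}|\langle\mu-\nu,\varphi\rangle|.$$
The *reconstruction error* of an invariant model and its *error in the first $k$ moments* are
$$\mathcal E=\sup_{\mu_0,\;t\le T}\ \sup_{\nu:\,m(\nu)=\overline m(t)}d(\nu,\mu_t),\qquad 
\mathcal E_k=\sup_{\mu_0,\;t\le T}\ \max_{j\le k}|\overline m_j(t)-m_j(\mu_t)|,$$
where $\nu$ is a probability measure. Note that $\mathcal E_k\le k^2\mathcal E$. The *residual* is
$$\varepsilon_\mu(p)=\langle F(m(\mu)),p\rangle-\langle\mu,v[\mu]\,p'\rangle,\qquad 
\mathcal R=\max_\mu\max_{k\le4}|\varepsilon_\mu(x^k)|.$$
It is bounded above by the uniform approximation errors that are minimized in [1].

### B. Polynomial approximation

We use the following standard facts [15]. The substitution $x=\cos\theta$ identifies functions on $K$ with even periodic functions. Let $\sigma$ be the probability measure $d\theta/\pi$ on $K$.

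For $p\in\mathcal P_n$, Markov's inequality is $\|p'\|_\infty\le n^2\|p\|_\infty$ and Bernstein's is $\|\partial_\theta p\|_\infty\le n\|p\|_\infty$. By concavity of the sine, $|\cos\theta-\cos\theta'|\ge\frac12|\theta-\theta'|\sin\theta$ on $[0,\pi]$. Hence
$$|p(z)-p(x)|\le\frac{2n\|p\|_\infty}{\sqrt{1-x^2}}\,|z-x|,\qquad |x|<1,\ z\in K. \tag{1}$$

The Jackson operator $J_r$ is convolution in $\theta$ with an even, nonnegative trigonometric polynomial of degree at most $r$, with unit mass and second moment $O(r^{-2})$. Its kernel $J_r(x,y)$ with respect to $\sigma$ is symmetric, has degree at most $r$ in each variable, and lies between $0$ and $2r+1$. Taylor's formula gives
$$\|J_r\varphi-\varphi\|_\infty\le Cr^{-2}[\varphi]. \tag{2}$$
For a probability measure $\mu$, the function $J_r\mu=\int J_r(\cdot,y)\,d\mu(y)$ is a probability density with respect to $\sigma$. It depends only on the first $r$ moments of $\mu$.

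**Lemma 1.** *Two probability measures with the same first $M$ moments are at distance at most $CM^{-2}$, and some such pair is at distance at least $cM^{-2}$. In particular, every invariant model has $\mathcal E\ge cM^{-2}$.*

*Proof.* The first claim follows from (2). For the second, put $n=M+1$. Take the images under the cosine of the uniform distributions on $\{j\pi/n\}$ and $\{(j+\frac12)\pi/n\}$, $0\le j<2n$. They agree on $\mathcal P_{2n-1}$. Their integrals of $\varphi=(1-x^2)T_{2n}$ are $\pm\frac12$, and $[\varphi]\le Cn^2$ by the Chebyshev differential equation and Markov's inequality. The last claim follows by taking $t=0$. ∎

## III. Order barriers for invariant models

### A. Basic systems of agents

We begin with a simple invariant model, of the random-update type familiar from kinetic theory. For large $M$, the point $x+v(x,y)/M$ lies in $K$ for all $x,y\in K$. Let $Q(\mu)$ be its law when $x$ and $y$ are independent with density $J_M\mu$. Taking moments in
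$$\dot\nu=M\,(Q(\nu)-\nu) \tag{3}$$
gives a closed quadratic model, which is linear for basic systems. It is invariant by Nagumo's criterion. Applying (2) in each variable, and then Taylor's formula, gives
$$\big|M\langle Q(\nu)-\nu,\varphi\rangle-\langle\nu,v[\nu]\varphi'\rangle\big|\le C[\varphi]/M. \tag{4}$$

If $g=0$ and $f$ is affine, the moment equations close exactly. For every other basic system, the order of (3) cannot be improved by an invariant linear model.

**Theorem 2.** *Let $g=0$ and let $f$ be non-affine. For all large $M$, every invariant linear model satisfies*
$$4\mathcal E\ge\mathcal E_2\ge c/M,$$
*and the model (3) satisfies $\mathcal E\le C/M$.*

*Proof.* See Appendix A. ∎

The proof shows that an error $o(1/M)$ in the first two moments would force the model to transport $T_M$ correctly for times of order $1/M$. For an operator that does not raise the degree, this is possible only if $f$ is affine.

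### B. Multi-agent systems with interactions

For the residual, the barrier persists for every fixed degree.

**Theorem 3.** *Suppose that $v(\cdot,y)$ is non-affine for some $y\in K$. For all large $M$ and all $D\ge1$, every invariant model of degree $D$ satisfies*
$$\mathcal R\ge\frac{c}{D^2M}.$$
*The quadratic model (3) satisfies $\mathcal R\le C/M$.*

*Proof.* See Appendix B. ∎

By (2), the unconstrained uniform approximations of [1] have $\mathcal R=O(M^{-2})$. Under the hypothesis of Theorem 3, they therefore fail to be invariant for every large $M$. The theorem also rules out faster-than-algebraic convergence of the low moments.

**Corollary 4.** *Under the hypothesis of Theorem 3, and for all large $M$, every invariant quadratic model satisfies $\mathcal E_4\ge cM^{-9}$.*

*Proof.* See Appendix B. ∎

## IV. Models of second order

In this section we strengthen Assumption 1.

**Assumption 2.** $v\in\mathbf C^\infty(K^2)$, and $v(\pm1,y)=0$ for all $y\in K$.

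If the agents of interest stay away from the endpoints, the second condition can be arranged by a cutoff.

**Theorem 5.** *Under Assumption 2, for all large $M$ there is an invariant quadratic model with*
$$\mathcal E\le C\,\frac{\log M}{M^2}.$$

By Lemma 1, this is optimal up to the logarithm. We first construct an accurate rational system on a simplex. We then make it quadratic, and finally embed it in $\mathcal C_+$.

### A. A Galerkin system with an adaptive filter

Let $z_1,\dots,z_n$ be the zeros of $T_n$. We identify $w\in\mathbb R^n$ with the signed measure $\sum w_i\delta_{z_i}$. Its *density* is the polynomial $\rho\in\mathcal P_{n-1}$ with $\rho(z_i)=nw_i$. Gauss quadrature gives
$$\langle w,p\rangle=\int\rho p\,d\sigma\quad(p\in\mathcal P_{n-1}),\qquad \|\rho\|_{L_2(\sigma)}^2=n\|w\|_2^2 .$$

In the variable $\theta$, the velocity is $b(\theta,y)=-v(\cos\theta,y)/\sin\theta$. It is smooth and odd in $\theta$ by Assumption 2. Let $\Pi$ be the orthogonal projection of $L_2(\sigma)$ onto $\mathcal P_{n-1}$. The Galerkin equation
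$$\dot\rho=-\Pi\,\partial_\theta(b[w]\rho),\qquad b[w]=\sum_jw_j\,b(\cdot,z_j),$$
has the form $\dot w=L(w)$, where $L$ is quadratic and $\sum_iL_i=0$.

Put $\Lambda=\|\partial_\theta b\|_\infty$ and $r=\lfloor ne^{-\Lambda T}/2\rfloor$, and define a filter $J$ by the kernel
$$J(x,y)=(1-n^{-2})J_r(x,y)+n^{-2}.$$
Let $\hat J\nu\in\mathbb R^n$ be the vector with density $J\nu$. By (2) and Lemma 1, for probability measures $\nu$,
$$\|J\varphi-\varphi\|_\infty\le Cn^{-2}[\varphi],\qquad \hat J\nu\in\Delta_n,\qquad d(\hat J\nu,\nu)\le Cn^{-2}. \tag{5}$$
The next lemma says that the Galerkin equation is almost exact on the range of the filter.

**Lemma 6.** *Let $b_t$, $0\le t\le T$, be a continuous path in the convex hull of the fields $b(\cdot,z_j)$. Let $\Phi_{t,s}$ be its flow, put $\Psi=\Phi_{t,s}^{-1}$, and let $U_{t,s}$ be the propagator of $\dot\rho=-\Pi\partial_\theta(b_t\rho)$ on $\mathcal P_{n-1}$. For $s\le t$, the $L_2(\sigma)$ operator norm of $U_{t,s}$ is at most $e^{\Lambda T/2}$. Moreover, for every $k$ and every $q\in\mathcal P_r$,*
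$$\|U_{t,s}q-(q\circ\Psi)\,\partial_\theta\Psi\|_\infty+\|U_{t,s}^*q-q\circ\Phi_{t,s}\|_\infty\le C_kn^{-k}\|q\|_\infty .$$

*Proof.* See Appendix C. ∎

To enforce positivity, write $L$ in flux form, with indices modulo $n$ and unit vectors $e_i$:
$$L(w)=\sum_i\ell_i(w)(e_{i+1}-e_i).$$
We can choose the $\ell_i$ quadratic and nonnegative on $\Delta_n$, with a constant sum $\bar\ell>0$. To do so, start from $-\sum_{j\le i}L_j$, subtract the mean over $i$, and add a large constant. Put $\eta=n^{-8}/\bar\ell$ and consider
$$\dot w=\sum_ik_i(w)V_iw,\qquad k_i(w)=\frac{\ell_i(w)}{\eta+w_i},\qquad V_iw=w_i(e_{i+1}-e_i)+n^4\eta\,(\hat Jw-w). \tag{6}$$
Each $V_i$ generates a Markov chain, so (6) preserves $\Delta_n$. The filter becomes strong only when some $w_i$ is very small.

**Proposition 7.** *For large $n$, every solution of (6) in $\Delta_n$ and every true solution $\mu_t$ satisfy*
$$d(w(t),\mu_t)\le C\big(d(w(0),\mu_0)+n^{-2}\log n\big),\qquad 0\le t\le T. \tag{7}$$

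*Proof.* See Appendix C. ∎

### B. A quadratic system on a simplex

The $z_i$ are also zeros of $T_{3n}$. Choose $n$ further zeros $\zeta_1,\dots,\zeta_n$ of $T_{3n}$, and let $Z$ be the set of these $2n$ points. We use masses $a_i$ at the $\zeta_i$ to compute the rates $k_i$. For $y=(w,a)\in\Delta_{2n}$ and a small parameter $\alpha>0$, put
$$u=w+\sum_ia_i\hat J\delta_{\zeta_i}\in\Delta_n,\qquad R_i=\alpha^{-3}(\eta+u_i)a_i+\alpha^{-6}a_i^2,$$
and define $\dot y=G(y)$ by
$$\begin{aligned}\dot w&=\alpha^{-4}\sum_ia_iV_iw-\alpha\bar\ell\,w+\sum_iR_i\,\hat J\delta_{\zeta_i},\\ \dot a_i&=\alpha\,\ell_i(u)-\alpha\bar\ell\,a_i-R_i .\end{aligned}\tag{8}$$
The field $G$ is quadratic. On $\Delta_{2n}$ it satisfies $\sum_jG_j=0$ and $G_j(y)\ge-\Gamma y_j$ for some $\Gamma=\Gamma(n,\alpha)$. Hence it preserves $\Delta_{2n}$. The term $\alpha^{-6}a_i^2$ quickly removes any excess mass that is initially at $\zeta_i$.

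**Proposition 8.** *For large $n$ there is an $\alpha>0$ such that every solution $y$ of (8) in $\Delta_{2n}$, regarded as a measure on $Z$, satisfies (7) with $y$ in place of $w$.*

*Proof.* See Appendix D. ∎

### C. From the simplex to moments

*Proof of Theorem 5.* Let $n=\lfloor(M-1)/6\rfloor$, and fix $G$ as in Proposition 8. The Hermite–Fejér polynomials
$$h_z(x)=(1-xz)\Big(\frac{T_{3n}(x)}{3n(x-z)}\Big)^2,\qquad T_{3n}(z)=0,$$
have degree at most $6n-1$, are nonnegative on $K$, sum to one, and satisfy $h_z(z')=\delta_{zz'}$ at the zeros of $T_{3n}$. Add those with $z\notin Z$ to one of the others. The resulting family $(h_z)_{z\in Z}$ has the same properties on $Z$. Define
$$P\nu=\sum_{z\in Z}\langle\nu,h_z\rangle\,\delta_z,\qquad \gamma(\nu)=\sum_{z\in Z}\int h_z(x)(x-z)^2\,d\nu(x).$$
On measures supported in $Z$, $P$ is the identity and $\gamma$ vanishes. For probability measures, $0\le\gamma\le4$, and $d(P\nu,\nu)\le\sqrt{\gamma(\nu)}$ by the Cauchy–Schwarz inequality.

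For $\beta\ge\Gamma$, consider
$$\dot\nu=\beta n^4\gamma(\nu)\,(\hat J\nu-\nu)+\beta(P\nu-\nu)+G(P\nu). \tag{9}$$
The quantities $\gamma(\nu)$, $\hat J\nu$ and $P\nu$ are linear in the first $6n+1\le M$ moments. Taking moments in (9) therefore gives a closed quadratic model.

Note that $y+G(y)/\beta\in\Delta_{2n}$ for $y\in\Delta_{2n}$. By Nagumo's criterion, (9) has a solution in probability measures of the form $\nu_t=\omega(t)\mu_0+\pi_t$, where $\pi_t\ge0$ is supported in $Z$ and
$$\dot\omega=-\beta(1+n^4\gamma)\,\omega,\qquad\omega(0)=1.$$
Thus the model is invariant.

Since $\gamma(\nu_t)=\omega(t)\gamma(\mu_0)$, we have $\dot\gamma=-\beta(1+n^4\gamma)\gamma$. It follows that
$$\int_0^\infty\beta n^4\gamma\,dt\le\log(1+4n^4),\qquad \int_0^\infty\beta\sqrt\gamma\,dt\le\int_0^\infty\frac{d\gamma}{\sqrt\gamma\,(1+n^4\gamma)}=\frac{\pi}{n^2}.$$
Integrating (9) and using (5), we get
$$d(\nu_t,\mu_0)\le Cn^{-2}\log n+t\max_{\Delta_{2n}}\|G\|_1. \tag{10}$$

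Now let $\beta\to\infty$ with $n$ and $G$ fixed. All the limits below are uniform in $\mu_0$. Put $t_1=\beta^{-1/2}$. Since $d(\mu_t,\mu_s)\le C|t-s|$, (10) gives $d(\nu_t,\mu_t)\le Cn^{-2}\log n+o(1)$ on $[0,t_1]$.

For $t\ge t_1$ we have $\omega(t)\le e^{-\beta t}\le e^{-\sqrt\beta}$. Hence $y=P\nu_t$ is within $o(1)$ of $\nu_t$. It satisfies
$$\dot y=G(y)+\beta n^4\gamma\,(\hat J\nu_t-y),$$
and the norm of the last term has integral at most $8n^4e^{-\sqrt\beta}$ over $[t_1,T]$. By Grönwall's inequality, $y$ is within $o(1)$ of the solution of (8) that starts from $y(t_1)$. Proposition 8 gives $d(\nu_t,\mu_t)\le Cn^{-2}\log n+o(1)$ on $[t_1,T]$.

Choose $\beta$ so that the $o(1)$ terms are at most $n^{-2}$. By Lemma 1, any other probability measure with the moments of $\nu_t$ is within $CM^{-2}$ of $\nu_t$. ∎

**Remark 1.** This does not contradict Theorem 3. The residual of (9) is large in the initial layer, but (10) shows that its accumulated effect is small. Under the hypothesis of Theorem 3, an error bound proportional to the largest residual, with a proportionality factor bounded away from zero, cannot certify the rate of Theorem 5.

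### D. Eventually invariant linear models

If the initial layer is allowed to leave $\mathcal C_+$, a filter of constant strength suffices.

**Theorem 9.** *Let Assumption 2 hold with $g=0$, and let $0<t_0\le T/2$. For all large $M$ there is a matrix $A$ such that $e^{tA}\mathcal C_+\subset\mathcal C_+$ for all $t\ge t_0$, and*
$$d(\nu,\mu_t)\le C\,\frac{\log M}{t_0M^2}$$
*whenever $t\in[t_0,T]$ and $\nu$ is a probability measure with $m(\nu)=e^{tA}m(\mu_0)$.*

*Proof.* See Appendix E. ∎

For fixed $t_0$, this is again optimal up to the logarithm. Indeed, the flow is a smooth diffeomorphism of $K$, so the two measures in Lemma 1 remain at distance at least $cM^{-2}$.

## V. Examples

Consider first the bistable field $f(x)=x-x^3$, which satisfies Assumption 2. The exact equations are $\dot m_k=k(m_k-m_{k+2})$. By Theorem 3, for large $M$, no polynomial formulas for $m_{M+1}$ and $m_{M+2}$ in terms of the lower moments make this system invariant, whatever their degree. To reach $\mathcal E\le\epsilon$, an invariant linear model needs of the order of $1/\epsilon$ moments. An invariant quadratic model needs only $O(\sqrt{\log(1/\epsilon)/\epsilon})$.

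Next consider the example $f(x)=-x$, $g(x,y)=2(x-y)e^{-0.6(x-y)^2}$ on $[-2,2]$ from [1, Sec. VI]. Since $|g|<2$, Assumption 1 holds after rescaling, and Theorem 3 and Corollary 4 apply. Theorem 5 applies after a cutoff near $\pm2$, which does not affect agents starting in $[-1.5,1.5]$.

## VI. Conclusions and future directions

For monomial moments on an interval, invariance of $\mathcal C_+$ limits linear models of non-affine basic systems to first order. For smooth dynamics vanishing at the endpoints, quadratic models recover the full resolution of the moments in the metric $d$, up to a logarithm.

Several questions remain. The model (9) is very stiff and is meant as an existence result, so it would be useful to know the best rate under a bound on the coefficients. We do not know whether the logarithm is necessary, nor the best exponent for $\mathcal E_4$ among invariant quadratic models. Finally, the lower bounds use both the polynomial kernels and the one-dimensional state space. Other kernels and higher dimensions are not covered.

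## Appendix

### A. Proof of Theorem 2

Let $\Phi_t$ be the flow of $f$. For $t\le T$ it satisfies $|x-y|\le C|\Phi_tx-\Phi_ty|$ and $[\varphi\circ\Phi_t]\le C[\varphi]$.

For the upper bound, let $\nu_t=e^{Mt(Q-I)}\mu_0$. By (4), the derivative of $s\mapsto\langle\nu_s,\varphi\circ\Phi_{t-s}\rangle$ is at most $C[\varphi]/M$ in absolute value. So $d(\nu_t,\mu_t)\le C/M$, and Lemma 1 gives $\mathcal E\le C/M$.

For the lower bound, suppose that $M\mathcal E_2\to0$ along a sequence of invariant linear models $\dot{\overline m}=A\overline m$ with $M\to\infty$. Put $\delta=\max(\mathcal E_2,M^{-2})$, so that $M\delta\to0$. Define
$$S_tp(x)=\langle e^{tA}m(\delta_x),p\rangle .$$
This is a semigroup on $\mathcal P_M$. By invariance, each functional $p\mapsto S_tp(x)$ is represented by a probability measure. In particular, $\|S_tp\|_\infty\le\|p\|_\infty$.

Fix $s>0$, and put $\tau=s/M$ and $W=S_\tau T_M-T_M\circ\Phi_\tau$. Steps 1 and 2 show that
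$$W\to0\ \text{ in measure on }\ \Omega=\{x\in(-1,1):f(x)\ne0\}. \tag{11}$$
Constants in these steps may depend on $s$ and on the cutoff $\chi$ below.

*Step 1: a Markov chain.* Let $R=\lfloor\tau/\delta\rfloor$, $h=\tau/R$ and $n=\lfloor T/h\rfloor$. For large $M$ we have $1\le R\le n$ and $\delta\le h\le2\delta$. For each $x$, use Carathéodory's theorem to choose a finitely supported probability measure representing $p\mapsto S_hp(x)$. Let $(X_j)$ be the Markov chain with these transitions, started at a fixed point $x_0$. Since $S_h$ preserves $\mathcal P_M$,
$$\mathbb E[p(X_{j+l})\mid X_j]=S_{lh}p(X_j),\qquad p\in\mathcal P_M .$$

Accuracy of the first two moments gives
$$\mathbb E(X_j-\Phi_{jh}x_0)^2\le3\delta,\qquad j\le n. \tag{12}$$
The martingale $Y_j=\mathbb E[X_n\mid X_j]$ therefore satisfies $\sum_j\mathbb E(Y_{j+1}-Y_j)^2\le3\delta$. Accuracy of the first moment gives $|Y_j-\Phi_{(n-j)h}X_j|\le\delta$. Hence
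$$|X_{j+l}-\Phi_{lh}X_j|\le C\,|\Phi_{(n-j-l)h}X_{j+l}-\Phi_{(n-j)h}X_j|\le C\big(|Y_{j+l}-Y_j|+2\delta\big).$$
Martingale increments are orthogonal and $n\delta\le T$. Thus, for $1\le l\le n$,
$$\sum_{j=0}^{n-l}\mathbb E(X_{j+l}-\Phi_{lh}X_j)^2\le C(l\delta+n\delta^2)\le Cl\delta. \tag{13}$$
Taking $l=1$ and using $|\Phi_hx-x|\le Ch$, we obtain
$$\sum_{j<n}\mathbb E(X_{j+1}-X_j)^2\le C\delta. \tag{14}$$

*Step 2: integration along the chain.* Let $0\le\chi\le1$ be smooth with compact support in $(-1,1)$, and put $\psi=\chi|W|$. Then $0\le\psi\le2$, and $\psi$ has Lipschitz constant at most $CM$ by Bernstein's inequality. By (1),
$$\psi(X_j)\le CM\,\mathbb E\big[\,|X_{j+R}-\Phi_\tau X_j|\ \big|\ X_j\big].$$
So (13) with $l=R$ gives $\sum_{j\le n-R}\mathbb E\,\psi(X_j)^2\le CM^2\tau\le CM$. By (14) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\Big|\int_{x_0}^{X_{n-R}}\psi\,dx\Big|&\le\sum_{j<n-R}\mathbb E\Big[\psi(X_j)|X_{j+1}-X_j|+CM(X_{j+1}-X_j)^2\Big]\\&\le C\sqrt{M\delta}+CM\delta\ \to\ 0 .\end{aligned}$$
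By (12), $X_{n-R}\to\Phi_Tx_0$ in mean square. Hence the integral of $\psi$ between $x_0$ and $\Phi_Tx_0$ tends to zero. As $x_0$ varies, the interiors of these intervals cover $\Omega$. This proves (11).

*Step 3: a bounded analytic function.* Let
$$b(\theta)=-f(\cos\theta)/\sin\theta,\qquad E=\{\theta:\cos\theta\in\Omega\}.$$
The set $E$ is open and nonempty. For $\theta\notin\pi\mathbb Z$,
$$T_M(\Phi_\tau\cos\theta)=\cos\big(M\theta+sb(\theta)\big)+o(1).$$
The function $2e^{iM\theta}S_\tau T_M(\cos\theta)$ is a polynomial in $e^{i\theta}$ and is bounded by $2$. By (11), on $E$ it differs from
$$e^{-isb(\theta)}+e^{i(2M\theta+sb(\theta))}$$
by a bounded function that tends to zero in measure. Take a weak-* limit point and use the Riemann–Lebesgue lemma. This gives an analytic function $H_s$ on the unit disc with $|H_s|\le2$ and boundary values $e^{-isb}$ almost everywhere on $E$.

We now use standard facts on bounded analytic functions [16, Chs. I–II]. Such a function is determined by its boundary values on a set of positive measure. Hence $H_{ks}=H_s^k$ for all $s>0$ and all positive integers $k$. Put $H=H_1$. From $|H|^k\le2$ we get $|H|\le1$. Since $H=H_{1/k}^k$ for every $k$ and $H\not\equiv0$, the function $H$ has no zeros in the disc.

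*Step 4: rigidity.* If $H$ were constant, $b$ would be locally constant where it is nonzero. It would then be a nonzero constant on $(0,\pi)$, and $f=-b\sqrt{1-x^2}$ would not be $\mathbf C^1$. So $H$ is not constant.

The boundary values of $H$ on $E$ are continuous and unimodular, so $H$ extends analytically across $E$ by reflection. The boundary Schwarz lemma gives
$$-b'(\theta)=\partial_\theta\arg H(e^{i\theta})\ge\frac{1-|H(0)|}{1+|H(0)|}>0,\qquad\theta\in E.$$
By continuity, this bound on $b'$ holds on the closure of $E\cap(0,\pi)$ in $(0,\pi)$. Near any point of that closure, $b$ is strictly monotone and has at most one zero. The closure is therefore also open, and it equals $(0,\pi)$. So $b$ is strictly decreasing on $(0,\pi)$, and $E$ has full measure.

Thus $H$ is a zero-free inner function whose boundary values are continuous away from $\pm1$. Its singular measure is supported in $\{\pm1\}$, so
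$$H(z)=\exp\Big(-ic_0-c_1\frac{1+z}{1-z}-c_2\frac{1-z}{1+z}\Big)$$
with real constants $c_j$. After adjusting $c_0$ by a multiple of $2\pi$, we have $b=c_0+c_1\cot(\theta/2)-c_2\tan(\theta/2)$ on $(0,\pi)$. That is,
$$f(x)=-c_0\sqrt{1-x^2}-c_1(1+x)+c_2(1-x).$$
Since $f\in\mathbf C^1(K)$, we have $c_0=0$. So $f$ is affine, a contradiction. ∎

### B. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* The upper bound is (4). For the lower bound, let $\mu$ be supported on two distinct points $x,y\in(-1,1)$. Invariance gives $\varepsilon_\mu(1)=0$. If $p\in\mathcal P_M$ is nonnegative on $K$ and vanishes at $x$ and $y$, invariance also gives $\langle F(m(\mu)),p\rangle\ge0$. Since $p'(x)=p'(y)=0$, this means that $\varepsilon_\mu(p)\ge0$.

For general $p\in\mathcal P_M$, let $\tilde p$ be its cubic Hermite interpolant at $x$ and $y$. In terms of divided differences,
$$p(z)-\tilde p(z)=p[x,x,y,y,z]\,q(z),\qquad q(z)=(z-x)^2(z-y)^2 .$$
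Let $N(p)$ be the largest absolute value among $p[x]$, $p[x,x]$, $p[x,x,y]$, $p[x,x,y,y]$ and $p[x,x,y,y,z]$, $z\in K$. The polynomials $N(p)q\pm(p-\tilde p)$ are nonnegative and vanish at $x$ and $y$. Using the Newton form of $\tilde p$, we obtain
$$|\varepsilon_\mu(p)|\le|\varepsilon_\mu(\tilde p)|+N(p)\,\varepsilon_\mu(q)\le C\mathcal R\,N(p). \tag{15}$$

By continuity, we can fix $y\in(-1,1)$ such that $v(\cdot,y)$ is non-affine. Applying (1) twice bounds $T_M[x,x,z]$, $T_M[x,y,z]$ and $T_M[y,y,z]$ by $CM^2/(1-x^2)$. Also,
$$p[x,x,y,y,z]=\frac{p[x,x,z]-2p[x,y,z]+p[y,y,z]}{(x-y)^2},$$
and the lower differences are bounded in the same way. Hence
$$N(T_M)\le CM^2/\omega(x),\qquad\omega(x)=(1-x^2)(x-y)^2 .$$

Take $\mu=(1-s)\delta_y+s\delta_x$. Then $\varepsilon_\mu(T_M)$ is a polynomial in $s\in[0,1]$ of degree at most $\max(D,2)$. Its derivative at $s=0$ is
$$p_M(x)-v(x,y)T_M'(x)-T_M'(y)\big(v(y,x)-2v(y,y)\big),$$
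where $p_M(x)=\langle F'(m(\delta_y))(m(\delta_x)-m(\delta_y)),T_M\rangle$ belongs to $\mathcal P_M$. By (15) and Markov's inequality in $s$, this derivative is at most $CD^2M^2\mathcal R/\omega(x)$ in absolute value.

Multiply it by $\omega(x)/M$, put $x=\cos\theta$, and integrate against $\cos(M+j)\theta$ over $[0,\pi]$, where $j\ge5$ is fixed.

- The first term contributes zero, because $\omega p_M\in\mathcal P_{M+4}$.
- The third contributes $o(1)$ by the Riemann–Lebesgue lemma, because $T_M'(y)/M$ is bounded.
- The second becomes $-\psi(\theta)\sin M\theta$, where $\psi(\theta)=\sin\theta\,(\cos\theta-y)^2\,v(\cos\theta,y)$.

It follows that
$$\frac12\Big|\int_0^\pi\psi(\theta)\sin j\theta\,d\theta\Big|\le CD^2M\mathcal R+o(1),$$
where the $o(1)$ term does not depend on the model or on $D$.

If the left side vanished for all $j\ge5$, then $(x-y)^2v(x,y)$ would be a polynomial of degree at most three in $x$. Since $v$ is continuous, $v(\cdot,y)$ would be affine. So the left side is positive for some $j$, which proves the theorem. ∎

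*Proof of Corollary 4.* Write $F(m)=B(m,m)$ with $B$ symmetric and bilinear. Markov's inequality gives $N(p)\le M^8\|p\|_\infty$. By (15) and $\mathcal R\ge c/M$,
$$|\langle F(m(\mu)),p\rangle|\le CM^8\mathcal R\,\|p\|_\infty$$
for measures with two distinct interior atoms. By continuity, the bound holds for all measures with at most two atoms. By polarization it holds for $B(m(\delta_x),m(\delta_y))$, and hence for $F$ on all of $\mathcal C_+$.

By the Hahn–Banach theorem, $F(\overline m)$ is therefore the moment vector of a signed measure of total variation at most $CM^8\mathcal R$. Polarization also gives $|B_k(m(\delta_x),m(\delta_y))|\le C(1+\mathcal R)$ for $k\le4$. Now $\ddot{\overline m}_k=2B_k(\overline m,F(\overline m))$, and the true moments of order $k\le4$ have bounded second derivatives. Thus $e(t)=\overline m_k(t)-m_k(\mu_t)$ satisfies
$$|\ddot e|\le C_*:=CM^8\mathcal R(1+\mathcal R).$$

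Choose $\mu_0$ and $k\le4$ with $|\dot e(0)|=\mathcal R$. For large $M$, the time $t=\mathcal R/C_*$ is at most $T$, and
$$|e(t)|\ge\frac{\mathcal R^2}{2C_*}=cM^{-8}\frac{\mathcal R}{1+\mathcal R}\ge cM^{-9}. \qquad ∎$$

### C. Proofs of Lemma 6 and Proposition 7

*Proof of Lemma 6.* Integration by parts gives
$$\frac{d}{dt}\int\rho^2d\sigma=-\int(\partial_\theta b_t)\,\rho^2d\sigma,$$
which proves the $L_2$ bound.

Let $\|q\|_\infty\le1$. Both $(q\circ\Psi)\partial_\theta\Psi$ and $q\circ\Phi_{t,s}$ have the form $u=a\cdot(q\circ\Xi)$. Here $a$ and all derivatives of $a$ and $\Xi$ are bounded uniformly, and $|\partial_\theta\Xi|\le e^{\Lambda T}$. The $l$th Fourier coefficient of $u$ is a combination, with coefficients of modulus at most one, of the integrals
$$\int a(\theta)\,e^{i(j\Xi(\theta)-l\theta)}\,d\theta,\qquad|j|\le r .$$
For $|l|\ge n$, the choice of $r$ gives $|j\,\partial_\theta\Xi-l|\ge|l|/2$. Repeated integration by parts bounds each integral by $C_k|l|^{-k}$. So $(I-\Pi)u$ and its $\theta$-derivative are $O(n^{-k})$ for every $k$.

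The first function solves $\partial_tu=-\partial_\theta(b_tu)$, and the second solves $\partial_su=-b_s\partial_\theta u$. Both equal $q$ at $s=t$. Hence $\Pi u$ solves the Galerkin equation, or its adjoint, with a forcing that is $O(n^{-k})$ for every $k$. The claim follows from the $L_2$ bound and the inequality $\|p\|_\infty\le\sqrt{2n}\,\|p\|_{L_2(\sigma)}$ on $\mathcal P_{n-1}$. ∎

*Proof of Proposition 7.* Put $\vartheta=n^4\eta\sum_ik_i(w)$ and $\Theta(t)=\int_0^t\vartheta\,ds$. Since $k_iw_i=\ell_i-\eta k_i$, equation (6) reads
$$\dot w=L(w)+\vartheta\,(\hat Jw-w)+\xi,\qquad\|\xi\|_1\le2n^{-4}\vartheta .$$
Apply Lemma 6 with $b_t=b[w(t)]$, and let $U_{t,s}$ act on vectors through their densities. Variation of constants gives
$$w(t)=e^{-\Theta(t)}U_{t,0}w(0)+\int_0^te^{\Theta(s)-\Theta(t)}\,U_{t,s}\big(\vartheta\hat Jw+\xi\big)(s)\,ds. \tag{16}$$

*The total filtering.* The density $Jw(s)$ belongs to $\mathcal P_r$ and lies between $n^{-2}$ and $Cn$. By Lemma 6, all entries of $U_{t,s}\hat Jw(s)$ are at least $cn^{-3}$. The Euclidean operator norm of $U_{t,s}$ is bounded, so (16) gives
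$$w_i(t)\ge-Ce^{-\Theta(t)}+\big(1-e^{-\Theta(t)}\big)(cn^{-3}-Cn^{-4}).$$
For large $n$, once $\Theta(t)\ge4\log n$, all entries satisfy $w_i(t)\ge cn^{-3}/2$. Then $\vartheta\le Cn^7\eta\bar\ell\le1$. Therefore
$$\Theta(T)\le4\log n+T. \tag{17}$$

*The transport error.* We now view $\Phi_{t,s}$ as the flow of $v[w(t)]$ on $K$. By Assumption 2, it is a diffeomorphism of $K$, and it and its inverse have uniformly bounded derivatives. Let $[\varphi]\le1$ and $\varphi(0)=0$, and put $\varphi_t=\varphi\circ\Phi_{t,0}^{-1}$. Then $[\varphi_t]\le C$ and $\varphi_t\circ\Phi_{t,s}=\varphi_s$. By Lemma 6 and (5),
$$\|U_{t,s}^*J\varphi_t-\varphi_s\|_\infty\le Cn^{-2}.$$

Pair (16) with $J\varphi_t$. Use that $Jw(s)$ is a probability density and that $\int(Jw(s))\varphi_s\,d\sigma=\langle w(s),J\varphi_s\rangle$. For $Y(t)=\langle w(t),J\varphi_t\rangle-\langle w(0),\varphi\rangle$, this gives
$$|Y(t)|\le Cn^{-2}+\int_0^t\vartheta(s)\,e^{\Theta(s)-\Theta(t)}\,|Y(s)|\,ds. \tag{18}$$
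The integral $I(t)$ on the right satisfies $\dot I=\vartheta(|Y|-I)\le Cn^{-2}\vartheta$. Hence $|Y(t)|\le Cn^{-2}(1+\Theta(t))$. By (5) and (17),
$$d\big(w(t),(\Phi_{t,0})_\#w(0)\big)\le Cn^{-2}\log n,$$
where $\#$ denotes the image measure.

*The interaction.* We conclude as in [14]. Since $\|v[w]-v[\mu]\|_\infty\le Cd(w,\mu)$, the flows of $v[w(t)]$ and $v[\mu_t]$ differ by at most $C\int_0^td(w(s),\mu_s)\,ds$. Taking images under $\Phi_{t,0}$ increases $d$ by at most a factor $C$. Thus
$$d(w(t),\mu_t)\le Cn^{-2}\log n+Cd(w(0),\mu_0)+C\int_0^td(w(s),\mu_s)\,ds,$$
and Grönwall's inequality gives (7). ∎

### D. Proof of Proposition 8

Fix $n$ and let $\alpha\to0$. The symbols $O$ and $o$ may depend on $n$, but are uniform over initial states in $\Delta_{2n}$. With $\kappa_i=\alpha^{-4}a_i$, equation (8) gives
$$\begin{aligned}\dot u&=\sum_i\kappa_iV_iw+O(\alpha),\\ \dot\kappa_i&=\alpha^{-3}\big(\ell_i(u)-(\eta+u_i)\kappa_i\big)-\alpha^{-2}\kappa_i^2-\alpha\bar\ell\,\kappa_i .\end{aligned}$$
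The terms $R_i$ cancel in the first equation.

We have $\kappa_i(0)\le\alpha^{-4}$, and $\dot\kappa_i\le-\alpha^{-2}\kappa_i^2$ whenever $\kappa_i\ge\bar\ell/\eta$. Hence
$$\kappa_i(t)\le\max\big\{\bar\ell/\eta,\ (\alpha^4+\alpha^{-2}t)^{-1}\big\}.$$
So $\int_0^{\alpha^2}\kappa_i\,dt=O(\alpha^2\log(1/\alpha))$, and $\kappa_i=O(1)$ for $t\ge\alpha^2$.

For $t\ge\alpha^2$ we therefore have $u-w=O(\alpha^4)$ and $\dot u=O(1)$. It follows that
$$\frac d{dt}\big(\kappa_i-k_i(u)\big)=-\alpha^{-3}(\eta+u_i)\big(\kappa_i-k_i(u)\big)+O(\alpha^{-2}),$$
and thus $\int_{\alpha^2}^T|\kappa_i-k_i(u)|\,dt=O(\alpha)$.

Consequently, $u$ solves (6) with a forcing whose $L_1[0,T]$ norm is $o(1)$. The field (6) is Lipschitz on $\Delta_n$. For small $\alpha$, $u$ therefore stays within distance $n^{-2}$ of the solution of (6) that starts at $u(0)$. By (5), $d(y(t),u(t))\le Cn^{-2}$ for all $t$, including $t=0$. The claim follows from Proposition 7. ∎

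### E. Proof of Theorem 9

Take $n=M+1$, and identify each moment vector with the unique $w\in\mathbb R^n$ that has those moments. Since $g=0$, the Galerkin equation with the fixed field $b$ is linear, say $\dot w=Lw$. Put $U_t=e^{tL}$ and
$$A=L+\vartheta(\hat J-I),\qquad\vartheta=\frac{4\log n}{t_0}.$$
Iterating the variation of constants formula expresses $e^{tA}$ as an average of products
$$U_{s_k}\hat J\cdots\hat JU_{s_0},\qquad s_0+\dots+s_k=t .$$
The product with no factor $\hat J$ has weight $e^{-\vartheta t}$.

Let $\mathcal G$ be the convex set of vectors whose density lies in $\mathcal P_r$, has unit mass, and is at least $n^{-2}/2$. Such densities are bounded by $2r+1$. If $w\in\mathcal C_+$ is represented by $\mu$, the density of $\hat JU_sw$ at $x$ is $\langle\mu,U_s^*J(x,\cdot)\rangle$. Lemma 6 thus shows that $\hat JU_s\mathcal C_+\subset\mathcal G$ for $s\le T$. It also shows that $U_s$ maps $\mathcal G$ to vectors in $\Delta_n\subset\mathcal C_+$ with all entries at least $cn^{-3}$.

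Let $w(t)=e^{tA}w(0)$, where $w(0)$ has the moments of $\mu_0$. The density of $w(0)$ has cosine coefficients bounded by $2$, so $\|w(0)\|_2\le C$. By the preceding paragraph, for all $t\le T$,
$$\hat Jw(t)\in\mathcal G,\qquad w_i(t)\ge(1-e^{-\vartheta t})\,cn^{-3}-Ce^{-\vartheta t}.$$
Hence $w(t)\in\Delta_n$ for $t\in[t_0,T]$ and large $n$. Since $2t_0\le T$, the semigroup property gives $e^{tA}\mathcal C_+\subset\mathcal C_+$ for all $t\ge t_0$.

The derivation of (18) used only that the initial state is represented by a probability measure and that each $Jw(s)$ is a probability density. It therefore applies with $\xi=0$, $\Theta(t)=\vartheta t$ and
$$Y(t)=\langle w(t),J\varphi_t\rangle-\langle\mu_0,\varphi\rangle .$$
This gives $d(w(t),\mu_t)\le Cn^{-2}(1+\vartheta T)$ on $[t_0,T]$, and Lemma 1 completes the proof. ∎
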